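# Asynchronous Parameter Exchanges on M Machines Reduce Gradient Noise by a Worst-Case Factor M/H_M for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a master averages the latest parameters of $M$ machines, gradient steps on convex losses can use a stepsize that ignores the delays. With stochastic gradients, one would also like averaging to divide the limiting mean squared error by $M$, as it does in the synchronous method. We determine how much of this factor survives. We assume $L$-smooth, $\mu$-strongly convex local losses, unbiased noise of bounded variance, a constant stepsize $\gamma\le 2/(\mu+L)$, and delays that do not depend on the noise. The best factor valid for all such problems is exactly $M/H_M$, where $H_M=1+\frac12+\dots+\frac1M$. It is exactly $(M+1)/2$ for quadratic losses and in the limit of small stepsizes. At a given stepsize it is of order $M/\ln(2+\gamma LM)$. A logarithmic loss already occurs with $\gamma=1/L$, identical local losses, and delays polynomial in $M$.

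## 1 Introduction

Learning from data stored on $M$ machines leads to objectives of the form
$$\mathcal L(w)=\sum_{i=1}^M\mathcal L_i(w),$$
where only machine $i$ can access $\mathcal L_i$. To avoid waiting for slow machines, Joshi, Iutzeler and Amini [1] let each machine take a gradient step from a possibly outdated average, while the master averages the last parameter received from each machine. For smooth convex losses whose sum has a unique minimizer, and for bounded delays, they prove convergence for every $\gamma\in\,]0,2/L[$. Their theorem concerns exact gradients, whereas both of their applications use stochastic ones. This raises the question of whether the framework keeps the main statistical benefit of $M$ machines, which is to divide the noise by $M$.

Later work does not settle this question. Mishchenko et al. [2,3] obtain a linear rate for strongly convex losses under unbounded delays, again with exact gradients. Adding noise to their argument, which bounds an average by its worst term, gives no gain over one machine. Stochastic methods of the same family have been analyzed when the updating component is drawn independently at each step [4,5]. Among methods that exchange gradients, asynchronous SGD tolerates arbitrary delays but is biased on heterogeneous data [6]. Storing one gradient per machine gives a linear speedup, with a stepsize that depends on the largest delay [7]. Optimal time complexities for nonconvex problems have been obtained by buffering gradients in rounds [8].

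In this paper, we find how far the theorem of [1] extends to stochastic gradients on smooth strongly convex losses. Let $P(M,\gamma L)$ be the largest ratio between the limiting mean squared error and its synchronous worst-case value at the same stepsize. The supremum runs over all dimensions, condition numbers and noise-independent schedules. We prove that, for $\eta=\gamma L\in\,]0,2[$,
$$\frac\eta2H_M\le P(M,\eta)\le H_M,\qquad \lim_{\eta\to0}P(M,\eta)=\frac{2M}{M+1},\qquad P(M,\eta)=\Theta\big(\ln(2+\eta M)\big).$$
Thus the rule keeps all but a logarithm of the synchronous gain without any knowledge of the delays, and no analysis can remove this logarithm. The loss is a nonlinear effect, since the ratio is less than $2$ for quadratics. These statements concern the accuracy of this particular rule, not its running time.

Two ideas come from elsewhere. Following an average backward along a random walk is classical for the voter model [9], and random walks also describe noisy linear consensus [10]. The use of piecewise quadratic losses to turn centered noise into drift appears in lower bounds for local SGD [11].

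Section 2 describes the strategy and proves the upper bounds. Section 3 constructs the matching examples.

## 2 Asynchronous Distributed Strategy with Stochastic Gradients

We first state the update rule and the quantity under study. We then prove a general bound, and refine it for quadratic losses and for small stepsizes.

### 2.1 Description

The master starts from deterministic parameters $w_1^0,\dots,w_M^0\in\mathbb R^d$ with average $\overline w^0$. At tick $k\ge1$, machine $i_k$ delivers a step computed from the average of an earlier tick $s_k<k$. The following is the rule analyzed in [1], with a gradient error $\zeta_k$.

> **Stochastic update rule**
>
> (**Local step**) $\;w_{i_k}^k=\overline w^{s_k}-\gamma\big(\nabla\mathcal L_{i_k}(\overline w^{s_k})+\zeta_k\big)$, and $w_j^k=w_j^{k-1}$ for $j\ne i_k$.
>
> (**Master step**) $\;\overline w^k=\frac1M\sum_jw_j^k$.

**Assumption 1 (on the functions).** Each $\mathcal L_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$.

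**Assumption 2 (on the algorithm).**

a. The stepsize satisfies $0<\gamma\le2/(\mu+L)$.

b. The schedule $(i_k,s_k)_k$ is deterministic, every machine delivers infinitely often, and $s_k\to\infty$.

c. The errors are adapted to a filtration $(\mathcal F_k)$, with $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E\|\zeta_k\|^2\le\sigma^2$.

Both assumptions hold throughout. Let $w^\star$ minimize $\mathcal L$, and put $\eta=\gamma L$, $\rho=1-\gamma\mu$ and $\eta'=\gamma(L-\mu)$. We compare
$$\mathcal E=\limsup_k\mathbb E\|\overline w^k-w^\star\|^2\qquad\text{with}\qquad\mathcal E_{\rm sync}=\frac{\gamma^2\sigma^2}{M(1-\rho^2)}.$$
The latter is the worst-case limiting error of synchronous averaging, attained by $\mathcal L_i=\frac\mu2\|\cdot\|^2$. The *price of asynchrony* $P(M,\eta)$ is the supremum of $\mathcal E/\mathcal E_{\rm sync}$ over all instances with $M$ machines, $\sigma>0$ and $\gamma L=\eta$. The guaranteed noise reduction relative to the one-machine worst case is therefore $M/P(M,\eta)$.

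As in [1], we center machine $i$ at $w_i^\star=w^\star-\gamma\nabla\mathcal L_i(w^\star)$. These points average to $w^\star$. Define
$$G_i(x)=\gamma\big(\nabla\mathcal L_i(w^\star+x)-\nabla\mathcal L_i(w^\star)-\mu x\big),\qquad T_i(x)=\rho x-G_i(x).$$
Each message is labelled by its tick $e$, and we write $u_e=w_{i_e}^e-w_{i_e}^\star$ and $\xi_e=-\gamma\zeta_e$. The initial parameter of machine $i$ gets the label $1-i$, with $u_{1-i}=w_i^0-w_i^\star$. Let $e_i(k)$ be the label stored for machine $i$ at tick $k$. Then $x_k=\overline w^k-w^\star$ satisfies
$$x_k=\frac1M\sum_iu_{e_i(k)},\qquad u_e=T_{i_e}(x_{s_e})+\xi_e\quad(e\ge1).\tag1$$

The Baillon–Haddad theorem [12, Th. 18.15] gives $\|G_i(x)-G_i(x')\|^2\le\eta'\langle G_i(x)-G_i(x'),x-x'\rangle$. Assumption 2a says that $\eta'\le2\rho$, so $T_i$ is $\rho$-Lipschitz, and $T_i(0)=0$. If $\eta\le1$, then $\eta'\le\eta\rho$, and expanding the square gives
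$$\|T_i(x)\|^2\le\rho^2\|x\|^2-\eta^{-1}\|G_i(x)\|^2.\tag2$$

Finally, set $m(k)=0$ until every machine has delivered, and $m(k)=1+\min_im(s_{e_i(k)})$ afterwards. This depth plays the role of the epoch count of [3]. It tends to infinity by Assumption 2b.

### 2.2 Noise reduction under arbitrary delays

**Theorem 1 (General bound).** *For every $k$,*
$$\mathbb E\|x_k\|^2\le\rho^{2m(k)}\max_i\|w_i^0-w_i^\star\|^2+H_M\,\mathcal E_{\rm sync}.$$

*Proof.* List the $M$ vectors $u_{e_i(k)}$ in increasing order of label. Let $S_j$ be the sum of the first $j$, and let $z_j$ be the $j$-th one with its own noise term removed. That noise term is conditionally centered given $S_{j-1}$ and $z_j$. Hence
$$\frac{\mathbb E\|S_j\|^2}j\le\frac{\mathbb E\|S_{j-1}+z_j\|^2}j+\frac{\gamma^2\sigma^2}j\le\frac{\mathbb E\|S_{j-1}\|^2}{j-1}+\mathbb E\|z_j\|^2+\frac{\gamma^2\sigma^2}j,$$
by convexity of the squared norm. The term in $S_0$ is absent when $j=1$. Since $S_M=Mx_k$, summation gives
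$$\mathbb E\|x_k\|^2\le\frac1M\sum_j\mathbb E\|z_j\|^2+(1-\rho^2)H_M\mathcal E_{\rm sync}.$$
Each $z_j$ is either an initial vector, in which case $m(k)=0$, or of the form $T_i(x_s)$ with $s<k$ and $m(s)+1\ge m(k)$. The result follows by induction on $k$. ∎

In particular, the stepsize $\gamma=\min\{1/L,\ \mu M\varepsilon/(2H_M\sigma^2)\}$ gives mean squared error $\varepsilon$ at depth $O\big((\frac L\mu+\frac{H_M\sigma^2}{\mu^2M\varepsilon})\ln\frac1\varepsilon\big)$ on every schedule.

### 2.3 Quadratic losses and small stepsizes

To unroll (1), draw independent uniform machines $I_1,I_2,\dots$, independently of the noise. Define the *backward walk* from tick $k$ by
$$K_0=k,\qquad E_t=e_{I_t}(K_{t-1}),\qquad K_t=s_{E_t}.$$
The visited labels $E_t$ decrease strictly, and the walk ends if it visits an initial label. We use two further stopping rules. For either rule, $\alpha_e$ is the probability of visiting $e$, and $\beta_e$ is the probability of visiting some label at most $e$. Sums of terms involving $1/\beta_e$ are restricted to $\beta_e>0$.

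**Lemma 1.**

*a. If the walk stops after each step with probability $1-\rho$, then $\sum_{e\ge1}\alpha_e^2\le\frac1{(1-\rho)(M+\rho)}$.*

*b. If it stops after exactly $B$ steps, where $1\le B\le m(k)$, then*
$$\sum_e\frac{\alpha_e^2}{\beta_e}\le\Lambda_B:=\frac1{M+1}\Big(2B+\int_0^1\min\{M,B/b\}\,db\Big).$$

*Proof.* Let $q_i(e)$ be the probability that the walk visits a label at most $e$ and that the first such label belongs to machine $i$. Then $\sum_iq_i(e)=\beta_e$. Put $Q_e=\sum_i(q_i(e)-\beta_e/M)^2$, so that $\beta_k=1$ and $Q_k=0$.

Let $1\le e\le k$. The vector $q(e-1)$ is obtained from $q(e)$ by removing the mass $\alpha_e\le q_{i_e}(e)$ from coordinate $i_e$ and spreading the part that continues equally over all coordinates. Equal spreading does not affect the centered vector. Therefore
$$Q_{e-1}=Q_e-2\alpha_e\big(q_{i_e}(e)-\beta_e/M\big)+\alpha_e^2(1-1/M),$$
and consequently
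$$(M+1)\alpha_e^2\le M(Q_e-Q_{e-1})+2\alpha_e\beta_e.\tag3$$

In case a, $\beta_{e-1}=\beta_e-(1-\rho)\alpha_e$, so
$$2\alpha_e\beta_e=\frac{\beta_e^2-\beta_{e-1}^2}{1-\rho}+(1-\rho)\alpha_e^2.$$
Summing (3) gives $(M+\rho)\sum_{e\ge1}\alpha_e^2\le1/(1-\rho)$.

In case b, $\sum_e\alpha_e=B$. Also $q_i(e)\le B/M$, because machine $i$ must be drawn in one of the $B$ steps. Thus $Q_e\le\beta_e\min\{\beta_e,B/M\}$. Summation by parts gives
$$\sum_e\frac{Q_e-Q_{e-1}}{\beta_e}=\sum_{e<k:\,\beta_e>0}Q_e\int_{\beta_e}^{\beta_{e+1}}\frac{db}{b^2}\le\int_0^1\min\Big\{1,\frac B{Mb}\Big\}db.$$
Divide (3) by $\beta_e$ and sum. ∎

**Theorem 2 (Quadratic losses).** *If all the $\mathcal L_i$ are quadratic, then $\mathcal E\le\frac{M(1+\rho)}{M+\rho}\,\mathcal E_{\rm sync}$.*

*Proof.* The $T_i$ are linear. Hence $x_k$ is the sum of the noiseless iterate, which tends to $0$ by Theorem 1, and of $\sum_{e\ge1}A_e\xi_e$. Here $A_e$ is the sum of $M^{-t}T_{I_1}\cdots T_{I_{t-1}}$ over all $t$ and all paths with $E_t=e$. So $\|A_e\|\le\alpha_e$ for the stopping rule of Lemma 1a. The $\xi_e$ are martingale differences, and thus $\mathcal E\le\gamma^2\sigma^2/((1-\rho)(M+\rho))$. ∎

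For general losses we follow the walk for $B$ steps, and absorb the nonlinear terms using the negative term in (2).

**Theorem 3 (Small stepsizes).** *If $\eta\le1$, then $P(M,\eta)\le(1+2\eta B)^2M\Lambda_B/B$ for every integer $B\ge1$.*

*Proof.* Take $k$ with $m(k)\ge B$, and use the walk of Lemma 1b. Expectations are over both the walk and the noise. Put $g_t=\rho^{t-1}G_{I_t}(x_{K_t})$ and $\Delta_t=u_{E_t}-x_{K_{t-1}}$, and define
$$\Xi=\sum_{t=1}^B\rho^{t-1}\xi_{E_t},\qquad W=\sum_{t=1}^B\rho^{t-1}\Delta_t=\rho^Bx_{K_B}-x_k+\Xi-\sum_{t=1}^Bg_t.$$
Given the noise and $I_1,\dots,I_{t-1}$, the vector $\Delta_t$ is centered. The $\Delta_t$ are therefore orthogonal, and $\mathbb E\|x_{K_{t-1}}\|^2=\mathbb E\|u_{E_t}\|^2-\mathbb E\|\Delta_t\|^2$. Bound $\mathbb E\|u_{E_t}\|^2$ by (1) and (2), multiply by $\rho^{2(t-1)}$, and sum:
$$\mathbb E\|x_k\|^2\le\rho^{2B}\mathbb E\|x_{K_B}\|^2+\mathbb E\|\Xi\|^2-\mathbb E\|W\|^2-\frac1\eta\sum_t\mathbb E\|g_t\|^2.\tag4$$

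We bound $\mathbb E\|W\|^2$ from below with a test vector. For labels with $\alpha_e>0$, set
$$V_e=\sum_t\rho^{t-1}\mathbf 1_{\{E_t=e\}},\qquad\phi_e=\frac{\mathbb EV_e}{\beta_e}\le\frac{\alpha_e}{\beta_e},\qquad Z_e=V_e-\phi_e\mathbf 1_{\{E_B\le e\}},$$
and let $Z=\sum_eZ_e\xi_e$. Each $Z_e$ is centered and independent of the noise, so $\mathbb E\langle x_k,Z\rangle=0$. Moreover, $Z_e=0$ unless $e\ge E_B>K_B$, so conditioning on the walk gives $\mathbb E\langle x_{K_B},Z\rangle=0$. From $\|W\|^2\ge2\langle W,Z\rangle-\|Z\|^2$ we get
$$\mathbb E\|\Xi\|^2-\mathbb E\|W\|^2\le\mathbb E\|\Xi-Z\|^2+2\sum_t\mathbb E\langle g_t,Z\rangle.\tag5$$
By Lemma 1b, $\mathbb E\|\Xi-Z\|^2\le\gamma^2\sigma^2\sum_e\phi_e^2\beta_e\le\gamma^2\sigma^2\Lambda_B$.

The vector $g_t$ depends on the walk only through $I_1,\dots,I_t$. Given the walk, it is orthogonal to every $\xi_e$ with $e\ge E_t$. Thus
$$\mathbb E\langle g_t,Z\rangle=\mathbb E\langle g_t,Y_t\rangle,\qquad Y_t=\sum_{e<E_t}\mathbb E[Z_e\mid I_1,\dots,I_t]\,\xi_e.$$
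Each coefficient of $Y_t$ is a difference of two nonnegative terms, so its square is at most the sum of their squares. The first term is at most the probability that the remaining $B-t$ steps visit $e$. By Lemma 1b applied from $K_t$, the squares of these probabilities sum to at most $\Lambda_B$. The second term has mean square at most $\phi_e^2\beta_e$. Hence $\mathbb E\|Y_t\|^2\le2\gamma^2\sigma^2\Lambda_B$.

Combining (4), (5) and $2\langle g_t,Y_t\rangle\le\eta^{-1}\|g_t\|^2+\eta\|Y_t\|^2$, we obtain
$$\mathbb E\|x_k\|^2\le\rho^{2B}\mathbb E\|x_{K_B}\|^2+(1+2\eta B)\gamma^2\sigma^2\Lambda_B.$$
As $k\to\infty$, the smallest possible value of $K_B$ tends to infinity. Since $\mathcal E<\infty$ by Theorem 1, it follows that $(1-\rho^{2B})\mathcal E\le(1+2\eta B)\gamma^2\sigma^2\Lambda_B$. Finally, $\rho^{2B}\le1/(1+B(1-\rho^2))$ and $1-\rho^2\le2\eta$ give $\frac{1-\rho^2}{1-\rho^{2B}}\le\frac{1+2\eta B}B$. ∎

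## 3 Worst-Case Examples

All our examples use machines of constant speed. Machine $i$ needs time $h_i$ per gradient, where $h_1\ge\dots\ge h_M$. It delivers at the positive multiples of $h_i$, with ties broken in a fixed order. It then restarts at once from the average as it stood just before that time. These schedules have bounded delays, as required in [1].

We take $w_i^0=w^\star=0$, and we normalize $\gamma\sigma=1$. Let $X(\tau)$ be the average just before time $\tau$, with $X(0)=0$. Let $\xi(i,\tau)$ be the noise term of the computation that machine $i$ starts at time $\tau$. For $\tau>h_1$,
$$X(\tau)=\frac1M\sum_i\big[T_i(X(\psi_i(\tau)))+\xi(i,\psi_i(\tau))\big],\qquad\psi_i(\tau)=(\lceil\tau/h_i\rceil-2)h_i.\tag6$$

The mechanism is as follows. While the $j$ slowest machines are silent, the faster ones copy their average. The noise of machine $j$ then has weight $1/j$ instead of $1/M$. We choose losses that transfer the squared norm of this fluctuation to a nearly flat direction, where it accumulates.

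### 3.1 Widely separated speeds

Take $h_i=N^{M-i}$ for a large integer $N$. Write points as $(r,y_1,\dots,y_M)\in\mathbb R\times(\mathbb R^p)^M$. The noise terms are independent. Those of machine $j$ have law $\mathcal N(0,\mathrm{Id}/p)$ in the block $y_j$ and vanish elsewhere.

For $a\in\mathbb N^M$, let $|a|=\sum_la_l$ and $\pi_ia=(a_1,\dots,a_{i-1},a_i+1,0,\dots,0)$. Attach to each $a\ne0$ an independent noise term $\xi(a)$ of the machine given by the last nonzero position of $a$. As $N$ grows, (6) is described by the system
$$x(a)=\frac1M\sum_i\big[T_i(x(\pi_ia))+\xi(\pi_ia)\big],\qquad a\in\mathbb N^M.\tag7$$
We write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$.

**Lemma 2.** *Suppose that $\sup_a\|\hat x(a)\|_2<\infty$, and that $\hat x$ satisfies each equation (7) up to an error of norm $\|\cdot\|_2$ at most $\varepsilon$. Then $\sup_N\sqrt{\mathcal E}\ge\|\hat x(0)\|_2-\varepsilon/(1-\rho)$.*

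*Proof.* Fix an integer $U$ and take $N>2U$. Let $\tau_0$ be a large multiple of $h_1$, and put $\tau(a)=\tau_0-2\sum_la_lh_l$ for $|a|\le U$. These times are distinct. Since $2\sum_{l>i}a_lh_l<h_i$, we have $\psi_i(\tau(a))=\tau(\pi_ia)$ for $|a|<U$. After identifying the corresponding noise terms, $X(\tau(a))$ thus satisfies (7) for $|a|<U$.

The numbers $d_t=\max_{|a|\le t}\|X(\tau(a))-\hat x(a)\|_2$ then obey $d_t\le\rho d_{t+1}+\varepsilon$. By Theorem 1, $d_U\le C$ for a constant $C$ independent of $U$, $N$ and $\tau_0$. Hence $d_0\le\rho^UC+\varepsilon/(1-\rho)$. Let $\tau_0\to\infty$, and then $U\to\infty$. ∎

**Lemma 3.** *Let $\lambda_{ij}\in[0,\rho]$ and $b_{ij}=M-\sum_{l>i}\lambda_{lj}$. The linear system*
$$y_j(a)=\frac1M\sum_i\lambda_{ij}\,y_j(\pi_ia)+\frac1M\xi(\pi_ja)$$
*has a solution in which every $y_j(a)$ has law $\mathcal N(0,v_j\mathrm{Id}/p)$, where*
$$v_j=\frac1{b_{jj}^2}\prod_{i\le j}\frac{b_{ij}^2}{b_{ij}^2-\lambda_{ij}^2}\ \ge\ \frac1{b_{jj}^2}.$$

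*Proof.* Iterating the equation gives a series over all words $l_1\cdots l_tj$, with terms
$$M^{-t-1}\lambda_{l_1j}\cdots\lambda_{l_tj}\;\xi(\pi_j\pi_{l_t}\cdots\pi_{l_1}a).$$
It converges absolutely in $\|\cdot\|_2$ and solves the system.

Since $\pi_i\pi_l=\pi_i$ for $l>i$, we may delete every letter that has a smaller letter somewhere after it. This leaves a nondecreasing word $1^{n_1}\cdots j^{n_j}j$ with all $n_i\ge0$. Distinct nondecreasing words send $a$ to distinct states, so they carry independent noise terms.

The words with a given reduction are obtained, each exactly once, by inserting before each remaining letter $i$ an arbitrary word in letters larger than $i$. Summing over one such insertion gives the factor $M/b_{ij}$. The total coefficient is therefore $b_{jj}^{-1}\prod_{i\le j}(\lambda_{ij}/b_{ij})^{n_i}$. As $\lambda_{ij}<1\le b_{ij}$, the squares of these coefficients sum to $v_j$. ∎

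### 3.2 Exact constants

**Theorem 4 (Sharpness).** *Let $M\ge1$ and $\eta\in\,]0,2[$. The following hold with machines of constant speed and independent additive Gaussian noise.*

*a. The bound of Theorem 2 is approached arbitrarily closely, for each admissible $\rho$.*

*b. The supremum of $\mathcal E/\mathcal E_{\rm sync}$ is at least $\frac\eta2H_M$.*

*c. It is at least $\frac12\ln(\eta M)-1$ even when all machines have the same loss.*

*Proof.* For a, take $\mathcal L_i=\frac\mu2\|\cdot\|^2$. Lemma 3 with $\lambda_{ij}=\rho$ gives an exact solution $(0,y(a))$ of (7). Put $b_i=M-(M-i)\rho$, so that $b_i\pm\rho=b_{i\pm1}$. The product and the sum telescope:
$$v_j=\frac{b_1}{b_0b_jb_{j+1}},\qquad\sum_jv_j=\frac M{b_0b_{M+1}}=\frac1{(1-\rho)(M+\rho)}.$$
Lemma 2 with $\varepsilon=0$ proves a.

For b and c, fix numbers $\theta_{ij}\in[0,\frac12]$ with $\theta_{iM}>0$, to be chosen below. Take $\mu$ small enough that $0<\eta'\le2\rho$. Apply Lemma 3 with $\lambda_{ij}=\rho-\eta'\theta_{ij}$, and set
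$$\Gamma_i=\sum_j\theta_{ij}(1-\theta_{ij})v_j>0.$$
For $R\ge0$, let $\delta_i$ be the positive root of $\delta_i(R+\delta_i)=\Gamma_i$. It decreases continuously with $R$, so there is a unique $R>0$ such that
$$(1-\rho)R=\frac{\eta'}M\sum_i\delta_i.\tag8$$
None of these numbers depends on $p$.

*The losses.* Define the convex cones $C_i=\{F_i\le0\}$, where
$$F_i(r,y)=\Big(\frac{R+\delta_i}{\delta_i}\sum_j\frac{\theta_{ij}}{1-\theta_{ij}}\|y_j\|^2\Big)^{1/2}-r,$$
and take
$$\mathcal L_i(w)=\frac\mu2\|w\|^2+\frac{L-\mu}2\operatorname{dist}(w,C_i)^2.$$
These losses satisfy Assumption 1 and are all minimized at $0$. Moreover, $T_i(x)=\rho x-\eta'(x-\operatorname{proj}_{C_i}x)$.

Let $x=(R,y)$ with $\|y_j\|^2=v_j$ for all $j$, and let $x'=(R+\delta_i,((1-\theta_{ij})y_j)_j)$. The definition of $\delta_i$ gives $F_i(x')=0$ and
$$x-x'=(-\delta_i,(\theta_{ij}y_j)_j)=\delta_i\nabla F_i(x').$$
Thus $x'$ is the projection of $x$ onto $C_i$, and for such $y$,
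$$T_i(R,y)=\big(\rho R+\eta'\delta_i,\ (\lambda_{ij}y_j)_j\big).\tag9$$

*An approximate solution.* Put $\hat x(a)=(R,y(a))$, with $y$ from Lemma 3. If (9) held for every $y$, then $\hat x$ would solve (7) exactly, by (8). Both sides of (9) are $1$-Lipschitz in $y$, so they always differ by at most $2\big(\sum_j(\|y_j\|-\sqrt{v_j})^2\big)^{1/2}$. For our Gaussian vectors,
$$\mathbb E(\|y_j\|-\sqrt{v_j})^2\le\mathbb E(\|y_j\|^2-v_j)^2/v_j=2v_j/p.$$
Lemma 2 therefore applies with $\varepsilon\to0$ as $p\to\infty$, and $\sup_{p,N}\mathcal E\ge R^2$.

*The limit $\mu\to0$.* In this limit $\rho\to1$ and $\eta'\to\eta$. From $v_j\ge b_{jj}^{-2}$ we get
$$\liminf\Gamma_i\ge\Gamma_i^*:=\sum_j\frac{\theta_{ij}(1-\theta_{ij})}{(j+\eta\sum_{l>j}\theta_{lj})^2}>0.$$
Equation (8) then forces $R\to\infty$. The quantity $R\delta_i=2R\Gamma_i/(R+\sqrt{R^2+4\Gamma_i})$ increases with $\Gamma_i$, so $\liminf R\delta_i\ge\Gamma_i^*$. By (8), $R^2/\mathcal E_{\rm sync}=(1+\rho)\eta'\sum_iR\delta_i$. Hence
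$$\sup\frac{\mathcal E}{\mathcal E_{\rm sync}}\ge\sum_{j=1}^M\frac{2\eta\sum_i\theta_{ij}(1-\theta_{ij})}{(j+\eta\sum_{i>j}\theta_{ij})^2}.\tag{10}$$

For b, choose $\theta_{ij}=\frac12$ if $i\le j$ and $\theta_{ij}=0$ otherwise. The $j$-th term of (10) is then $\eta/(2j)$.

For c, choose $\theta_{ij}=\min\{j/(\eta M),\frac12\}$. This does not depend on $i$, so all the losses coincide. For $j\le J=\lfloor\eta M/2\rfloor$, the $j$-th term is at least $\frac1{2j}-\frac1{2\eta M}$. The sum is thus at least $\frac12\ln(J+1)-\frac14\ge\frac12\ln(\eta M)-1$. ∎

**Corollary 1 (Price of asynchrony).** *For all $M\ge1$ and $\eta\in\,]0,2[$:*

*a. $\frac\eta2H_M\le P(M,\eta)\le H_M$. In particular, $\sup_\eta P(M,\eta)=H_M$.*

*b. Over quadratic losses, the supremum of $\mathcal E/\mathcal E_{\rm sync}$ is exactly $\frac{2M}{M+1}$. This is also the limit of $P(M,\eta)$ as $\eta\to0$.*

*c. $\max\{1,\ \frac12\ln(\eta M)-1\}\le P(M,\eta)\le18+4\ln(1+\eta M)$.*

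*Proof.* Part a combines Theorems 1 and 4b.

The ratio in Theorem 2 is nondecreasing in $\rho$ and tends to $2M/(M+1)$ as $\mu\to0$. With Theorem 4a, this proves the first claim of b, and also $P\ge2M/(M+1)\ge1$. For the second claim, use $\Lambda_B\le(2B+M)/(M+1)$ in Theorem 3. Let $\eta\to0$, and then $B\to\infty$.

The remaining lower bound in c is Theorem 4c. If $\eta>\frac12$, the upper bound follows from $H_M\le1+\ln(2\eta M)$. Otherwise take $B=\min\{M,\lfloor1/(2\eta)\rfloor\}$. Then $(M+1)\Lambda_B=B(3+\ln(M/B))$ and $M/B\le4(1+\eta M)$. Theorem 3 gives $P\le4(3+\ln4+\ln(1+\eta M))$. ∎

### 3.3 Polynomial delays

Theorem 4 uses large dimensions and condition numbers, and delays exponential in $M$. None of this is needed for the logarithmic order.

**Theorem 5 (Polynomial delays).** *There is an absolute constant $c>0$ such that, for every $M\ge4$, some instance has $\mathcal E\ge c\ln M\cdot\mathcal E_{\rm sync}$ with $\gamma=1/L$, $L/\mu=M$, dimension at most $2\log_2M$, and the same loss on all machines. Its computing times are $h_i=i^{-2}$, so its delays are $O(M^3)$ ticks.*

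*Proof.* Take $\gamma=L=\sigma=1$ and $\rho=1-1/M$, so that $\mathcal E_{\rm sync}\le1$. For each $n\in\{1,2,4,\dots\}$ with $n\le M/4$, introduce two real coordinates $(r_n,y_n)$. Put $B_n=\lceil M/n\rceil$ and $\epsilon_n=\sqrt{B_n/M}\le1$. The common loss is
$$\frac{\|w\|^2}{2M}+\sum_n\frac{(y_n-\epsilon_nr_n)_+^2+(-y_n-\epsilon_nr_n)_+^2}{2B_n}.$$
It is $1$-smooth because $1/M+2/B_n\le1$. Machines $n,\dots,2n-1$ have independent standard Gaussian noise in coordinate $y_n$. There is no other noise.

Fix $n$ and drop the index. The coordinate $r$ stays nonnegative, and on that half-plane
$$T_i(r,y)=\big(\rho r+\epsilon\varphi,\ \rho y-\operatorname{sign}(y)\varphi\big),\qquad\varphi=(|y|-\epsilon r)_+/B.$$

*The noise in $B$ steps is large.* Unroll (6) for $B$ steps from any large time $\tau$. The noise term in coordinate $y$ is $\sum_e(\mathbb EV_e)\xi_e$, summed over the messages of machines $n,\dots,2n-1$, with $V_e$ as in Theorem 3.

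Let $\nu$ be the first $t$ with $I_t<2n$. Then $\mathbb P(\nu>B)\le\exp(-1)<3/8$. A step through machine $i$ goes back in time by at most $2h_i$, and
$$\mathbb E\sum_{t<\nu}2h_{I_t}=\frac2{2n-1}\sum_{i=2n}^Mi^{-2}\le2h_{2n-1}.$$
So this random sum exceeds $16h_{2n-1}$ with probability at most $1/8$. Independently of these two events, $I_\nu\ge n$ with probability at least $1/2$.

Thus, with probability at least $1/4$, the walk visits within $B$ steps one of the $17$ most recent messages of one of the machines $n,\dots,2n-1$. Since $\rho^{B-1}\ge1/3$, the coefficients of these $17n$ messages sum to at least $1/12$. By Cauchy–Schwarz, the Gaussian noise term has mean absolute value at least $c_0/\sqrt n$, for an absolute constant $c_0>0$.

*This forces a drift in $r$.* Let $\bar r(\tau)$, $\bar y(\tau)$ and $\bar\varphi(\tau)$ be the expectations of $r$, $|y|$ and $\varphi$ at $X(\tau)$. They are bounded by Theorem 1. With $\Pi F(\tau)=\frac1M\sum_iF(\psi_i(\tau))$, we have at all large times
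$$\bar r=\rho\Pi\bar r+\epsilon\Pi\bar\varphi,\qquad\bar y\le\epsilon\bar r+B\bar\varphi,\qquad\frac{c_0}{\sqrt n}\le\bar y+\Pi^B\bar y+\sum_{t=1}^B\Pi^t\bar\varphi.$$
The last relation is the triangle inequality in the unrolled equation for $y$.

Put $\langle F\rangle=\frac1U\sum_{t=0}^{U-1}\Pi^tF(4U)$. This is an average of values of $F$ at times at least $2U$. For bounded $F$, it satisfies $\langle\Pi F\rangle=\langle F\rangle+o(1)$ as $U\to\infty$. The first relation and $\epsilon^2=B/M$ give $B\langle\bar\varphi\rangle=\epsilon\langle\bar r\rangle+o(1)$. The other two then give
$$c_0/\sqrt n\le5\epsilon\langle\bar r\rangle+o(1).$$
As $\epsilon^2\le2/n$, Jensen's inequality yields $\langle\mathbb Er_n^2\rangle\ge c_0^2/50-o(1)$. The average is the same for every $n$. Summing over $n$ gives $\mathcal E\ge(\lfloor\log_2M\rfloor-1)\,c_0^2/50$. ∎

## 4 Conclusion

For smooth strongly convex losses and noise-independent schedules, we showed that the parameter-exchange rule of [1] keeps its delay-free stepsize under stochastic gradients and divides the worst-case limiting error by at least $M/H_M$. This factor cannot be improved uniformly over stepsizes, for any $M$. A reduction proportional to $M$ on all instances holds exactly when $\gamma L=O(1/M)$, although quadratic losses always gain at least $(M+1)/2$.

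Three questions remain open. At intermediate stepsizes we determined the price of asynchrony only up to a constant factor. We did not find its sharp dependence on a prescribed delay bound or condition number. Finally, our machines have noise in different directions, and we do not know whether the logarithm persists when both the losses and the noise distributions are identical.
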